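# A spectral law for the memory an RNN needs to imitate a reversible HMM with a generic sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Hidden Markov Model (HMM) draws its latent variable at random, whereas a Recurrent Neural Network (RNN) computes it from the observations. In linear Gaussian models, the Kalman filter removes this randomness at no cost in dimension. We determine the cost, with its leading constant, for a class of nonlinear models. The hidden chain is stationary and reversible. Its transition density is positive and has a finite moment of order above two, and its eigenvalues satisfy $\log(1/|\lambda_j|)\sim\alpha j^\gamma$. Observations lie in a bounded interval, and their conditional density, the sensor, is smooth and bounded away from zero. For almost every sensor, in the sense of prevalence, the least number $N$ of states of an RNN with Kullback–Leibler rate at most $\varepsilon^2$ satisfies**
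$$\log N\sim\sum_{d\ge1}\log^+\big(|\lambda_1\cdots\lambda_d|/\varepsilon\big).$$
**The upper bound holds for every sensor. We deduce the exact error exponent of RNN with state in $[0,1]^d$, a continuous cell and a $d$-Lipschitz log-readout. For a hidden Gaussian autoregression with coefficient $a$ and almost every sensor, the best rate is $|a|^{(9/4+o(1))d^2}$.**

***Index Terms*—Recurrent neural networks, Hidden Markov Models, nonlinear filtering, metric entropy**

## I. INTRODUCTION

Suppose that we wish to forecast an observation $X_t$ from its past $x_{0:t-1}$. Two families of generative models do so through a latent variable.

- In an HMM, this variable is a Markov chain. Prediction relies on its posterior law, which is usually infinite-dimensional.
- In an RNN, it is a recursively computed function of the past. Prediction is immediate, but the relevant information must fit in the state.

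Salaün, Petetin and Desbouvries [16] compared the two families in the scalar linear Gaussian case, and later in any dimension [6]. Their study ends on a trade-off between expressivity and practicability, in which deterministic transitions play the central role. This raises a question that linear models cannot answer: how large must a deterministic state be in order to replace a random one?

Exact finite-dimensional filters exist in special models [15] and fail to exist in others [11]. RNN can approximate filters [3], but those approximation theorems do not give the optimal state size. For finite alphabets, the number of predictive states has been related to a fractal dimension [13]. Feng and Meng [9] showed that nondegenerate positive two-state HMM need memory $\Theta(\log(1/\varepsilon))$, and Song [17] found the optimal order for linear predictors of algebraically decaying memory.

Here both the hidden variable and the observations may be continuous. We consider reversible chains with stretched-exponential spectrum and smooth positive sensors on an interval, as specified in Section II-B. For almost every such sensor, we find the memory requirement up to a factor $1+o(1)$. Its leading term depends only on the spectrum of the hidden chain, through the *products* $\lambda_1\cdots\lambda_d$.

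## II. GENERATIVE MODELS

We describe the two models and the Bayes filter, and then set the scope of the comparison. Logarithms are natural, and $I=[0,1]$. Positive constants $c,C$ may depend on the HMM and change between occurrences.

### A. RNN

An RNN has a fixed initial state $z_0$, a measurable cell $f$, and a readout $r(\cdot|z)$, which is a probability density on $I$:
$$z_{t+1}=f(z_t,x_t),\qquad r(x_{0:T})=\prod_{t=0}^T r(x_t|z_t).\tag{1}$$
We measure the size of the state and do not restrict the size of the networks computing $f$ and $r$. An RNN with $d$ units of $b$ bits has $2^{db}$ states.

Given a target law $p$, we use a worst-case error and an average error:
$$\mathcal E_\infty=\sup_{t,\,x_{0:t}}\left|\log\frac{p(x_t|x_{0:t-1})}{r(x_t|z_t)}\right|,\qquad 
\mathcal E_{\rm KL}=\liminf_{T\to\infty}\frac1T{\rm KL}\big(p(x_{0:T})\,\|\,r(x_{0:T})\big).$$
The chain rule and Hoeffding's lemma give $\mathcal E_{\rm KL}\le\mathcal E_\infty^2/2$.

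### B. HMM

The hidden chain $(H_t)$ is stationary, with law $\mu$ on a standard Borel space and transition density $q$ relative to $\mu$. Unmarked norms and inner products of functions are those of $L^2(\mu)$. We make two assumptions.

**(A1)** $q(h,h')=q(h',h)>0$, and $q\in L^\rho(\mu\otimes\mu)$ for some $\rho>2$.

The transition operator $K$ is then self-adjoint, compact, and bounded from $L^2$ to $L^\rho$. Its eigenvalues satisfy $1=\lambda_1>|\lambda_2|\ge\cdots$. Let $e_1=1,e_2,\dots$ be corresponding orthonormal eigenfunctions.

**(A2)** $\log(1/|\lambda_j|)\sim\alpha j^\gamma$ for some $\alpha,\gamma>0$.

The Gaussian autoregression of [16], with $0<|a|<1$, satisfies both assumptions. Indeed $q\in L^\rho$ for $\rho<1+1/|a|$, and $\lambda_j=a^{j-1}$.

Given the hidden chain, the observations are independent, and $X_t\in I$ has density $g(\cdot|H_t)$. We call a measurable $g$ a *sensor* if it is smooth in $x$, each derivative $\partial_x^sg$ is bounded in $(x,h)$, and $\kappa\le g\le1/\kappa$ for some $\kappa>0$. One example is the sigmoid of $b(H_t)$ plus standard logistic noise, for any bounded measurable $b$. Its density is $e^{b(h)}/(x+e^{b(h)}(1-x))^2$.

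### C. The Bayes filter

Let $G_x$ be multiplication by $g(x|\cdot)$, and put $M_x=KG_x$. For a word $x=(x_1,\dots,x_n)$, put
$$M_x=M_{x_n}\cdots M_{x_1},\qquad F_x(u)=\frac{M_xu}{\langle1,M_xu\rangle}.$$
The density of $H_t$ given the past is $\pi_t=F_{x_{0:t-1}}(1)$. The predictive density is $p_{\pi_t}$, where $p_u(x)=\langle g(x|\cdot),u\rangle$. For densities $u,v$,
$$\sup_x|\log p_u(x)-\log p_v(x)|\le\kappa^{-2}\|u-v\|.\tag{2}$$

Exponential forgetting is classical when $q$ is bounded above and below [1]. We need it under (A1).

**Lemma 1.** *There is a compact convex set $\mathcal D\subset L^2(\mu)$ of densities, containing $1$ and invariant under every $F_x$, and a number $\theta<1$, such that*
$$\|F_x(u)-F_x(v)\|\le C\theta^n\|u-v\|$$
*for all $u,v\in\mathcal D$ and all words $x$ of length $n$.*

*Proof.* Truncating $q$ at a high level leaves a remainder of small Hilbert–Schmidt norm. Hence
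$$\|Kw\|\le\tfrac12\kappa^2\|w\|+C\|w\|_1.\tag{3}$$
Let $\mathcal A$ be the set of densities of norm at most $R$, and put $\mathcal D=K\mathcal A$. This set is convex and compact, and its elements are positive almost everywhere.

If $R=R(\kappa)$ is large, (3) gives $G_xu/\langle1,G_xu\rangle\in\mathcal A$ for $u\in\mathcal D$ and $x\in I$. Thus $\mathcal D$ is invariant. These normalized functions, together with $1$, form a compact set $\mathcal B$ of positive densities. In particular $\langle\beta,u\rangle\ge c$ on $\mathcal B\times\mathcal D$.

Put $Z_x=\langle1,M_x1\rangle$. Since $K$ is self-adjoint, $\beta_x=M_x^*1/Z_x$ belongs to $\mathcal B$. Therefore $\langle1,M_xu\rangle\ge cZ_x$ on $\mathcal D$, and $\|M_xw\|_1\le CZ_x\|w\|$. Induction using (3) gives $\|M_x\|\le CZ_x$. For nonempty words it follows that $\|M_xw\|_\rho\le CZ_x\|w\|$.

Now suppose $\|w\|=1$ and $\langle1,M_xw\rangle=0$. Cut $x$ after $j$ letters into $x',x''$, and set
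$$w_j=Z_{x''}M_{x'}w/Z_x,\qquad a_j=\langle\beta_{x''},|w_j|\rangle.$$
Since $Z_x\ge cZ_{x'}Z_{x''}$, we have $\|w_j\|\le C$. Moreover $\langle\beta_{x''},w_j^\pm\rangle=a_j/2$. The identity $s+t-|s-t|=2\min(s,t)$ gives
$$a_j-a_{j+1}\ge2\kappa^2\min_{\beta\in\mathcal B}\langle\beta,\min(Kw_j^+,Kw_j^-)\rangle.$$

If $a_j\ge\delta$, both $w_j^\pm$ lie in a fixed weakly compact set of nonnegative functions that excludes $0$. Its image under $K$ is a compact set of positive functions, so the decrement is at least some $c(\delta)>0$. Thus $a_n=\|M_xw\|_1/Z_x$ tends to zero uniformly as $n\to\infty$. By interpolation with $L^\rho$, so does $\|M_xw\|/Z_x$.

The derivative of $F_x$ at $u\in\mathcal D$ sends $v$ to $M_xw/\langle1,M_xu\rangle$, where $w=v-u\langle\beta_x,v\rangle/\langle\beta_x,u\rangle$. The Lipschitz constants of the $F_x$ on $\mathcal D$ are therefore bounded, and at most $1/2$ for words of some fixed length. Iteration proves the lemma. ∎

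### D. Scope of the study

Throughout, $L=\log(1/\varepsilon)\to\infty$. Define
$$\ell(d)=\log\frac1{|\lambda_1\cdots\lambda_d|},\qquad S(d)=\sum_{i\le d}\ell(i),$$
$$B(L)=\sum_{d\ge1}(L-\ell(d))^+=\max_{d\ge0}\,\big(dL-S(d)\big).\tag{4}$$
By (A2), $\ell(d)\sim\alpha d^{1+\gamma}/(1+\gamma)$, and
$$B(L)\sim\frac{1+\gamma}{2+\gamma}\Big(\frac{1+\gamma}{\alpha}\Big)^{\frac1{1+\gamma}}L^{\frac{2+\gamma}{1+\gamma}}.\tag{5}$$

A sensor that ignores $h$ needs no memory, so a lower bound must allow exceptions. We use prevalence [12]. Let $\mathcal G$ be the Fréchet space of measurable functions $\varphi(x,h)$ with bounded $x$-derivatives of every order and $\int\varphi\,dx=0$. The sensors form an open subset of $1+\mathcal G$.

A property holds for *almost every sensor* if there is a random $\varphi$, taking values in a compact subset of $\mathcal G$, with the following feature. For every $g_0\in1+\mathcal G$, almost surely $g_0+\varphi$ either has the property or is not a sensor. Such a property holds in particular on a dense set of sensors.

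We proceed in three steps. We first show that memory $(1+o(1))B(L)$ always suffices. We next show that it is necessary for almost every sensor. We finally turn to real-valued states.

## III. MODELING POWER OF FINITE-STATE RNN

### A. Volumes and smooth images

Exterior powers are a classical tool for bounding the dimension of attractors [8]. Both of our bounds rest on a nested version. For bounded operators $A_i$ and vectors $v_i$,
$$\Big\|\bigwedge_{i=1}^jA_1\cdots A_iv_i\Big\|\le\prod_{i=1}^j\|{\wedge^{j-i+1}}A_i\|\,\|v_i\|.\tag{6}$$
To prove it, factor out $\wedge^jA_1$, use $\|v_1\wedge W\|\le\|v_1\|\|W\|$, and repeat. Since $\|{\wedge^i}K\|=e^{-\ell(i)}$, the operator factors multiply to $e^{-S(j)}$ when every $A_i=K$. In that case equality holds for $v_i=e_{j+1-i}$.

For a matrix $J$ with singular values $\sigma_i$, put
$$\Phi(J)=\prod_i\max(1,\sigma_i/\varepsilon)=\max_{j\ge0}\varepsilon^{-j}\|{\wedge^j}J\|.$$
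The next lemma follows Yomdin's approach to the quantitative Sard theorem [18]. We prove it because our dimensions grow with $L$.

**Lemma 2.** *Consider smooth maps $Q:[0,1]^n\to\mathbb R^N$ depending on $L$, with $1\le n,N\le L^C$. Suppose their partial derivatives of each fixed order are bounded by $e^{o(L)}$. Then, uniformly under these bounds:*

*(a) The image of $Q$ is covered by $e^{o(nL)}\sup\Phi(dQ)$ balls of radius $2\varepsilon$.*

*(b) For any $A>0$, the set where $\Phi(dQ)\ge A$ and $Q$ lies in a given ball of radius $\varepsilon$ has measure at most $e^{o(nL)}/A$.*

*Proof.* Fix $\eta\in(0,1)$ and $s=\lceil2/\eta\rceil$. Divide the domain into at most $(2\varepsilon^{-\eta})^n$ cubes of side at most $\varepsilon^\eta$. On each cube $\mathsf C$, for large $L$, the Taylor polynomial $P$ of degree $s$ satisfies $|P-Q|\le\varepsilon$ and $\|dP-dQ\|\le\varepsilon$. Hence $\Phi(dP)$ and $\Phi(dQ)$ agree within a factor $2^n$.

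Since $\eta$ is arbitrary, it suffices to treat $P$ on $\mathsf C$, losing factors of the form $W=(2Ns)^{Cn}$. We use Milnor's bound [14]: a subset of $\mathbb R^n$ defined by polynomial equations of degree at most $s$ has at most $(2s)^n$ components.

*Part (b).* At each point considered, some minor of $dP$, of order $j$ say, has modulus at least $A\varepsilon^j/W$. If $j=0$ occurs, the claim is trivial. Otherwise fix the minor and the remaining variables. The resulting map between $j$-dimensional spaces has at most $(2s)^n$ regular preimages per point, and the relevant values lie in a cube of side $4\varepsilon$. The area formula bounds the measure by $W/A$. Now sum over the minors.

*Part (a).* Let $V_j$ be the supremum on $\mathsf C$ of the moduli of the minors of order $j$, with $V_0=1$. We first show that, for any set $T$ of $j\le n$ output coordinates,
$${\rm vol}_j\,P_T(\mathsf C)\le WV_j.\tag{7}$$

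For each open face of $\mathsf C$, with free coordinates $\xi$, consider the map $(\xi,\zeta)\mapsto\xi-d_\xi P_T^{\top}\zeta$, where $\zeta\in\mathbb R^j$. By Sard's theorem, there is a point $b\in\mathbb R^n$ whose free coordinates form a regular value for every face. The corresponding level sets are $j$-dimensional manifolds.

Almost every $w\in P_T(\mathsf C)$ is a regular value of $P_T$ on all faces. By the Lagrange multiplier rule, a point of $\mathsf C\cap P_T^{-1}(w)$ nearest to $b$ lifts to one of these manifolds.

On that manifold, the pullback of the volume form by $P_T$ is a sum of at most $2^n$ forms $d\xi_{i_1}\wedge\dots\wedge d\xi_{i_j}$. Their coefficients are bounded by $V_j$ over $\mathsf C$. Almost every fiber of $(\xi_{i_1},\dots,\xi_{i_j})$ is discrete, so it has at most $(2s)^{2n}$ points. The area formula, summed over the $3^n$ faces, gives (7).

Now take a randomly translated grid of mesh $\varepsilon/\sqrt N$ in $\mathbb R^N$. For a closed cell $\mathsf K$ meeting $P(\mathsf C)$, choose a point of $\mathsf C\cap P^{-1}(\mathsf K)$ at which as many defining inequalities as possible are equalities. Consider the component through this point of the algebraic set defined by these equalities. By maximality, all the other inequalities remain strict on it.

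The equalities specify a face of $\mathsf C$, a set $T$, and a grid point in $P_T(\mathsf C)$. Together with the component, they determine $\mathsf K$ up to $2^{|T|}$ choices. The expected number of cells met is therefore at most
$$\sum_{|T|\le n}2^{|T|}3^n(2s)^n(\sqrt N/\varepsilon)^{|T|}\,{\rm vol}_{|T|}P_T(\mathsf C),$$
since larger sets $T$ contribute zero volume. By (7), this is at most $W\sup\Phi(dP)$. Each cell has diameter $\varepsilon$, which proves (a). ∎

### B. Structure of the set of filters

Let $\Sigma\subset\mathcal D$ be the set of all filters $F_x(1)$.

**Theorem 1.** *Assume (A1) and (A2). For every sensor, $\Sigma$ has an $\varepsilon$-net of at most $e^{(1+o(1))B(L)}$ points. There is an RNN with at most $e^{(1+o(1))B(L)}$ states and $\mathcal E_\infty\le\varepsilon$.*

*Proof.* Let $k$ and $N$ be minimal with $\ell(k)\ge3L$ and $|\lambda_N|\le\varepsilon^3$. Then $k\asymp L^{1/(1+\gamma)}=o(L)$, $N=O(L^{1/\gamma})$, and $B(L)\asymp kL$. Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. On $\mathcal D=K\mathcal A$, we have $\|u-\Pi u\|\le R\varepsilon^3$.

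*Step 1: replacing the remote past by at most $k$ numbers.* Since $\ell(i)/i$ is nondecreasing, every word $y$ of length $k$ satisfies
$$\|{\wedge^i}M_y\|^{1/i}\le\kappa^{-k}e^{-\ell(k)}\qquad(i\ge k).\tag{8}$$
We select columns by maximal volume, as in [10]. Choose $T\subset\{1,\dots,N\}$ maximizing
$$\varepsilon^{-2|T|}\Big\|\bigwedge_{i\in T}M_ye_i\Big\|,$$
where the empty set scores $1$. By (8), $|T|<k$ for large $L$. Adding one column to $T$ shows that each $M_ye_i$, $i\le N$, is within $\varepsilon^2$ of the span of the selected columns. Exchanging one column shows that the coefficients of its projection have modulus at most $1$.

A filter with more than $2k$ observations equals $M_{y'}M_yu/Z$, where $y,y'$ have length $k$, $u\in\mathcal D$, and $Z\ge\kappa^{2k}$. Apply the selection to $\Pi u$. The filter is then within $C^k\varepsilon^2\le\varepsilon$ of a value of
$$Q(x,v)=\Pi M_xv.\tag{9}$$
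Here $x\in I^{2k}$, and $v$ is a combination of $(e_i)_{i\in T}$ with coefficients bounded by $C^k$. Shorter histories have the same form, with shorter words $x$ and $T=\{1\}$.

There are $e^{O(k\log L)}$ such maps. After rescaling the coefficients of $v$ to $[0,1]$, each satisfies the hypotheses of Lemma 2, with at most $3k$ variables.

*Step 2: bounding the Jacobian.* Put $A_1=K$ and $A_{i+1}=G_{(i)}K$, where $G_{(i)}$ corresponds to the $i$-th most recent letter. Before projection by $\Pi$, the derivative in that letter is $A_1\cdots A_iw$, with $\|w\|\le C^k$. A derivative in a coefficient of $v$ passes through all the factors. For short histories it passes through one more, because $1=K1$.

Choose $j$ columns of $dQ$ and order them by age. If $j\le2k$, the $i$-th column has passed through at least $i$ factors. By (6), their exterior product has norm at most $C^{k^2}e^{-S(j)}$.

If $2k<j\le3k$, use only the first $k$ factors. Each acts on at least $k$ columns, so the norm is at most $C^{k^2}e^{-k\ell(k)}\le C^{k^2}\varepsilon^j$. By (4), the two cases give
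$$\Phi(dQ)\le C^{k^2}e^{B(L)}=e^{(1+o(1))B(L)}.$$
Lemma 2(a) now covers $\Sigma$ by $e^{(1+o(1))B(L)}$ balls of radius $3\varepsilon$. By (5), constant changes of radius do not affect this estimate. We may therefore take an $\varepsilon$-net inside $\Sigma$ that contains $1$.

*Step 3: the RNN.* We round the filter after each update, as in [9]. Start at $z_0=1$, let $z_{t+1}$ be the first net point within $\varepsilon$ of $F_{x_t}(z_t)$, and use the readout $p_{z_t}$. Lemma 1 gives $\|z_t-\pi_t\|\le C\varepsilon/(1-\theta)$ for all $t$. Apply (2) and rescale $\varepsilon$. ∎

### C. Optimality for almost every sensor

The converse concerns every finite collection of predictions, whether or not they are computed recursively.

**Theorem 2.** *Assume (A1) and (A2). Almost every sensor has the following property. For each $\eta\in(0,1)$, all sufficiently small $\varepsilon$, all $t\ge t_0(\varepsilon,\eta)$, and every set $\mathcal R$ of at most $e^{(1-\eta)B(L)}$ densities,*
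$$\mathbb E\min_{r\in\mathcal R}\|p(\cdot|X_{0:t-1})-r\|_{L^1(I)}\ge\varepsilon.\tag{10}$$
*Consequently, the least number $N(\varepsilon)$ of states of an RNN with $\mathcal E_{\rm KL}\le\varepsilon^2$ satisfies*
$$\log N(\varepsilon)\sim B(L)=\sum_{d\ge1}\log^+\frac{|\lambda_1\cdots\lambda_d|}{\varepsilon}.\tag{11}$$
*The same equivalent holds under the requirement $\mathcal E_\infty\le\varepsilon$.*

*Proof.* We construct perturbations that nearly attain equality in (6). We then show that almost no multiple of them is cancelled by the original sensor.

*Step 1: the perturbations.* For each $D\ge2$, truncate $e_1,\dots,e_D$ at a common level $\beta\ge1$, obtaining $b_1,\dots,b_D$. Since $\|e_l\|_\rho\le C/|\lambda_D|$, we can arrange
$$\|b_l-e_l\|\le\frac1{16D},\qquad\log\beta=O(D^\gamma).$$

The intervals $J_D=((D+1)^{-\gamma-3},D^{-\gamma-3})$ are disjoint. Divide $J_D$ into $4D+3$ equal pieces. Call the even-numbered pieces $U_0,\dots,U_{D-1},V_1,\dots,V_D$, leaving one spare. Let $c_i$ and $c'_l$ be the midpoints of $U_i$ and $V_l$. Define
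$$\psi_D(x,h)=\begin{cases}1&x\in U_0,\\ 1+(x-c_i)\,b_{D+1-i}(h)/\beta&x\in U_i,\ 1\le i<D,\\ b_l(h)/\beta&x\in V_l.\end{cases}$$
Extend it by smooth cutoffs supported in $J_D$, and use the spare piece to make its integral in $x$ vanish. Its derivatives of each fixed order grow at most polynomially in $D$.

Put $a_D=e^{-(\log D)^2}$, and let the $t_D$ be independent and uniform on $[-1,1]$. The series $\varphi=\sum_Dt_Da_D\psi_D$ takes values in a compact subset of $\mathcal G$.

Fix $g_0\in1+\mathcal G$ and put $g=g_0+\varphi$. By a countable union, it suffices to work on the event $\Omega_\kappa=\{\kappa\le g\le1/\kappa\}$ for a fixed $\kappa$.

*Step 2: a determinant and its leading coefficient.* Set $n=\lceil D^{\gamma+2}\rceil$ and $k=\lceil D^{\gamma+1/2}\rceil$. Consider histories made of three consecutive blocks:

- a word $w$ of length $n$ that avoids $J_D$;
- a word $y\in U_0^k$;
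- letters $x_{D-1},\dots,x_1$, with $x_i\in U_i$ and $x_1$ the most recent.

Write $u=F_w(1)$, $x=(x_1,\dots,x_{D-1})$, and
$$Y_l(x)=\langle g(c'_l|\cdot),M_{x_1}\cdots M_{x_{D-1}}M_yu\rangle,\qquad 1\le l\le D,$$
$$\Delta(w,y,x)=\det[\partial_1Y,\dots,\partial_{D-1}Y,Y].$$

Condition on all coefficients except $t_D$. Both $u$ and the stationary density of $w$ are now fixed, because they involve only values of $g$ outside $J_D$. We may assume these values lie in $[\kappa,1/\kappa]$, since otherwise $\Omega_\kappa$ fails. The proof of Lemma 1 then gives $\|u\|\le R(\kappa)$.

The determinant $\Delta$ is a polynomial in $a_Dt_D$ of degree at most $\nu=D(k+D)$. Its coefficient of degree $\nu$, denoted by $P_u(x)$, is obtained by replacing $g$ with $\psi_D$ in $Y$ while keeping $u$. It is a polynomial in $x$ of degree at most $D^2$. At the midpoints,
$$P_u(c_1,\dots,c_{D-1})=\beta^{1-2D}\det\big[\langle b_l,K^iv_i\rangle\big]_{l,i\le D},$$
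where
$$v_i=b_{D+1-i}\,K^{D-1-i+k}u\quad(i<D),\qquad v_D=K^{k-1}u.$$

Since $\|K^ju-1\|\le R|\lambda_2|^j$, we have $\|v_i-e_{D+1-i}\|\le1/(8D)$ for large $D$. By (6), the last determinant is a multilinear form of norm at most $e^{-S(D)}$ in the $2D$ vectors $b_l,v_i$. At the corresponding eigenfunctions its modulus equals $e^{-S(D)}$. Therefore
$$|P_u(c_1,\dots,c_{D-1})|\ge\beta^{-2D}e^{-S(D)}\Big(2-\big(1+\tfrac1{8D}\big)^{2D}\Big)\ge\tfrac12\beta^{-2D}e^{-S(D)}.\tag{12}$$

*Step 3: the determinant is usually large.* We use the Remez inequality of Brudnyi and Ganzburg [4]. If a subset of a convex body in $\mathbb R^j$ has relative measure at least $\vartheta$, then the supremum on the body of a polynomial of degree at most $s$ is at most $(4j/\vartheta)^s$ times its supremum on the subset, both taken in modulus.

Apply it with $\vartheta=D^{-2}$, first in $x$ and then in $t_D$. For the second application, recall that a monic polynomial of degree $\nu$ has supremum at least $2^{-\nu}$ on $[-1,1]$. For each $(w,y)$, outside a set of $(x,t_D)$ of relative measure $2D^{-2}$, we obtain
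$$|\Delta|\ge\Big(\frac{a_D}{8D^2}\Big)^\nu(4D^3)^{-D^2}\,\frac{e^{-S(D)}}{2\beta^{2D}}=e^{-S(D)-o(D^{2+\gamma})}.\tag{13}$$

Give $w$ its stationary law under $g$, and give $(y,x)$ the independent uniform law on its box. Call a triple *good* if $w$ avoids $J_D$ and (13) holds. On $\Omega_\kappa$, the word $w$ meets $J_D$ with probability at most $n|J_D|/\kappa\to0$. By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, almost surely on $\Omega_\kappa$ the good triples have measure at least $1/2$ for all large $D$. Fix such a sensor.

*Step 4: counting predictions.* Given $L$, take $D=\max\{i:\ell(i)\le L\}$. Then $D^{1+\gamma}\asymp L$ and $DL-S(D)=B(L)$. For fixed $(w,y)$, let
$$\Gamma(x)=\big(p(c'_l\,|\,w,y,x_{D-1},\dots,x_1)\big)_{l\le D}=Y(x)/Z(x),\qquad x\in I^{D-1}.$$
The normalizer satisfies $|\log Z|=O(k+D)=o(L)$. The partial derivatives of $\Gamma_l$ of each fixed order are bounded, because $|\partial_x^sg|\le C_sg$.

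We have $\det[\partial_1\Gamma,\dots,\partial_{D-1}\Gamma,\Gamma]=Z^{-D}\Delta$ and $|\Gamma|\le\sqrt D/\kappa$. Thus every good triple satisfies
$$\|{\wedge^{D-1}}d\Gamma\|\ge e^{-S(D)-o(D^{2+\gamma})},\qquad \Phi(d\Gamma)\ge e^{(1-o(1))B(L)}.\tag{14}$$

The box of $x$ has volume at least $D^{-CD}$. By Lemma 2(b), the good triples for which $\Gamma$ lies in a given $\varepsilon$-ball have measure at most $e^{-(1-o(1))B(L)}$. Hence any $e^{(1-\eta)B(L)}$ such balls miss a set of triples of measure at least $1/4$.

Under the true law, the conditional density of $(y,x)$ given $w$ is at least $\kappa^{k+D}$. At any time $t\ge n+k+D$, the latest observations therefore form a missed triple with probability at least
$$\tfrac14(\kappa D^{-C})^{k+D}=e^{-o(L)}.\tag{15}$$
By Lemma 1, the earlier observations change the filter by at most $C\theta^n=o(\varepsilon^2)$.

*Step 5: passing to densities.* For each $r\in\mathcal R$ within $L^1$-distance $\varepsilon^{1+\eta}$ of some $p_v$, $v\in\mathcal D$, select one such $v_r$. Center a ball at $(p_{v_r}(c'_l))_l$.

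The functions $p_v$ have uniformly bounded derivatives of every order. Interpolation gives
$$\|p_v-p_{v'}\|_\infty\le C_s\|p_v-p_{v'}\|_1^{s/(s+1)}$$
for every $s$. Taking $s$ large, we see that $\|p_{\pi_t}-r\|_1\le\varepsilon^{1+\eta}$ forces $\Gamma$ into the ball associated with $r$. By (15), the expectation in (10) is at least $\varepsilon^{1+\eta+o(1)}$. Since $\eta$ is arbitrary, (5) allows us to rescale $L$ and obtain (10).

Finally, as in [9], take $\mathcal R$ to be the set of readouts of a finite-state RNN. By the chain rule and Pinsker's inequality, (10) at accuracy $2\varepsilon$ gives $\mathcal E_{\rm KL}\ge2\varepsilon^2$. Together with Theorem 1 and $\mathcal E_{\rm KL}\le\mathcal E_\infty^2/2$, this proves (11) for both errors. ∎

## IV. LATENT DIMENSION

One real number can encode any finite state, so a dimension bound needs some regularity. We impose it on the readout for the average error, and on the cell for the worst-case error.

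### A. Average error

Let $\mathcal E(d)$ be the infimum of $\mathcal E_{\rm KL}$ over RNN with states in $[0,1]^d$, a continuous cell, and
$$|\log r(x|z)-\log r(x|z')|\le d\,|z-z'|_\infty.\tag{16}$$

**Theorem 3.** *Assume (A1) and (A2). For almost every sensor,*
$$\log\frac1{\mathcal E(d)}\sim2L_d,\qquad L_d=\frac{\alpha}{1+\gamma}\Big(\frac{2+\gamma}{1+\gamma}\,d\Big)^{1+\gamma}.$$
*The bound $\mathcal E(d)\le e^{-(2-o(1))L_d}$ holds for every sensor.*

*Proof.* By (5), $B(L_d)\sim dL_d$. Fix a small $\eta>0$.

*Lower bound.* Take $L=(1+\eta)L_d$. By (16), the readouts have an $\varepsilon/2$-net in $L^1(I)$ with at most $(Cd/\varepsilon)^d$ elements. This number is at most $e^{(1-\eta')B(L)}$ for some $\eta'>0$ and all large $d$. Then (10) and Pinsker's inequality give $\mathcal E_{\rm KL}\ge\varepsilon^2/8$.

*Upper bound.* Take $L=(1-\eta)L_d$. We place the states of Theorem 1 in a cube so that the readout is Lipschitz. This is a finite version of the relation between covering numbers and Lipschitz images [2].

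Put $J=\lceil L/\log2\rceil$. The ratio $B(s)/s$ is nondecreasing. By Theorem 1, there are $2^{-j}$-nets $\mathcal N_j\subset\Sigma$, containing $1$, with
$$|\mathcal N_j|\le A\,2^{(1-\eta')dj},\qquad1\le j\le J,$$
where $A$ and $\eta'>0$ do not depend on $d$. Form a tree by joining each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, and $\mathcal N_1$ to a root.

Give each node of level $j$ the weight $A^{-1}2^{-jd_1}$, where $d_1=(1-\eta')d+1$. The total weight is below $1$. Traverse the tree in post-order. For $u\in\mathcal N_J$, let $\tau(u)$ be the total weight of the nodes preceding it. If the ancestors of $u,v$ first differ at level $j$, then
$$\|u-v\|\le C2^{-j},\qquad|\tau(u)-\tau(v)|\ge A^{-1}2^{-jd_1}.\tag{17}$$

Choose a fixed integer $b$ with $b^{(d-1)/d_1}\ge2b$ for all large $d$. Expand $\tau(u)$ in base $b^{d-1}$, viewing its digits as vectors $\omega_i\in\{0,\dots,b-1\}^{d-1}$. Set
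$$\iota(u)=\sum_{i\ge1}2\omega_i(2b)^{-i}\in[0,1]^{d-1}.$$
If the expansions for $u,v$ first differ at position $i$, then
$$|\iota(u)-\iota(v)|_\infty\ge(2b)^{-i},\qquad|\tau(u)-\tau(v)|\le b^{-(d-1)(i-1)}.$$
Together with (17), this gives $\|u-v\|\le C_\eta|\iota(u)-\iota(v)|_\infty$.

By (2), for a suitable constant $C'_\eta$, the function
$$\min_{u\in\mathcal N_J}\big(\log p_u(x)+C'_\eta|z-\iota(u)|_\infty\big)$$
equals $\log p_u(x)$ at $z=\iota(u)$. Exponentiate it and normalize in $x$. The resulting readout has a logarithm that is bounded and $2C'_\eta$-Lipschitz, so it satisfies (16) for large $d$.

It remains to make the cell continuous. By the theorems of Lusin and Tietze, some continuous cell reproduces the rounded transitions on $\iota(\mathcal N_J)$, except for inputs in a set of measure at most $\vartheta$. Use the last coordinate as a clock with $T$ values, and reset the other coordinates to $\iota(1)$ once per period. Extend the cell continuously between clock values.

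Until an exceptional input occurs, the filter error $s$ steps after a reset is at most $C(\varepsilon+\theta^s)$. Hence
$$\mathcal E_{\rm KL}\le C_\eta(\varepsilon^2+1/T+T\vartheta).$$
Take $T=\lceil\varepsilon^{-2}\rceil$ and $\vartheta=T^{-2}$. Since $\eta$ is arbitrary, the theorem follows. ∎

The proof is unchanged if the factor $d$ in (16) is replaced by any sequence that tends to infinity and is $e^{o(d^{1+\gamma})}$. The lower bound allows arbitrary measurable cells.

### B. Worst-case error

The last construction may fail on rare inputs. Requiring accuracy on every input leaves the order of the dimension unchanged.

**Theorem 4.** *Assume (A1) and (A2). For every sensor, an RNN with a Lipschitz cell and dimension $O(L^{1/(1+\gamma)})$ achieves $\mathcal E_\infty\le\varepsilon$. For almost every sensor, any RNN on $\mathbb R^d$ with a continuous cell and $\mathcal E_\infty\le\varepsilon$ has $d\ge cL^{1/(1+\gamma)}$ for small $\varepsilon$, whatever its readout.*

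*Proof. Upper bound.* We use the random encoder and Lipschitz decoder of [5]. Let $k$ be minimal with $\ell(k)\ge4L$. By (8), for each word $y$ of length $k$, the bounded set $F_y(\mathcal D)$ lies within $o(\varepsilon^3)$ of a $k$-dimensional subspace. Discretizing $y$ shows that $\{1\}\cup\bigcup_yF_y(\mathcal D)$ has an $\varepsilon^3$-net $\mathcal N\subset\mathcal D$, containing $1$, with at most $\varepsilon^{-7k}$ points.

Let $E$ be a standard Gaussian linear map from the span of $\mathcal N$ to $\mathbb R^{15k}$. For a unit vector $w$,
$$\mathbb P(|Ew|\le\varepsilon)\le\varepsilon^{15k},\qquad\mathbb P(|Ew|>L^2)=o(\varepsilon^{14k}).$$
By a union bound, some $E$ satisfies $\varepsilon\|u-v\|\le|Eu-Ev|\le L^2\|u-v\|$ on $\mathcal N$.

By Kirszbraun's theorem, $E|_{\mathcal N}$ and its inverse extend to the ambient Hilbert spaces with the same Lipschitz constants. Keep the name $E$ for the first extension. Compose the second with the metric projection onto $\mathcal D$, and call the result $\Psi$. Then
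$$\|\Psi(E(u))-u\|\le2L^2\varepsilon^2\qquad\text{on every }F_y(\mathcal D).$$

The RNN stores a code $z$, initially $E(1)$, a buffer $y$ of at most $k-1$ observations, and a counter. It predicts with $F_y(\Psi(z))$. When a $k$-th observation completes $y$, it replaces $z$ by $E(F_y(\Psi(z)))$ and clears the buffer. This cell is Lipschitz on the admissible states and extends to $\mathbb R^{16k}\times I$. Lemma 1 and (2) give $\mathcal E_\infty\le CL^2\varepsilon^2\le\varepsilon$.

*Lower bound.* We use the antipodal argument of [7]. Adding unused coordinates if necessary, assume $d$ is large. Take a good triple from the proof of Theorem 2, with $D=2d+3$.

All singular values of $d\Gamma$ are at most $CD$. By (14), the largest $d+1$ of them are at least $\sigma=e^{-Cd^{1+\gamma}}$. Consider the sphere of radius $\sigma^2$ around $x$ in the corresponding input subspace. It lies in $I^{D-1}$. The second differential of $\Gamma$ is bounded by a power of $D$, so antipodal points have images at least $\sigma^3$ apart.

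The state of the RNN is continuous in $x$. By the Borsuk–Ulam theorem, it coincides at two antipodal points. These histories receive the same prediction, so $\mathcal E_\infty\ge c\sigma^3/\sqrt D\ge e^{-C'd^{1+\gamma}}$. ∎

### C. Discussion

Let us return to the hidden Gaussian autoregression of [16]. With a linear Gaussian sensor, the steady-state Kalman predictor has dimension one. With almost any sensor of our class,
$$\log N(\varepsilon)\sim\frac{2\sqrt2}{3}\,\frac{(\log(1/\varepsilon))^{3/2}}{\sqrt{\log(1/|a|)}},\qquad \mathcal E(d)=|a|^{(9/4+o(1))d^2}.$$

Two further families satisfy (A1) and (A2), by counting eigenvalues and by Weyl's law respectively. The table gives the orders for almost every sensor.

| Hidden chain | $\gamma$ | Order of $\log N(\varepsilon)$ | Order of the dimension |
|---|---|---|---|
| $m$ independent Gaussian autoregressions | $1/m$ | $L^{(2m+1)/(m+1)}$ | $L^{m/(m+1)}$ |
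| Sampled Brownian motion on a closed connected $m$-manifold | $2/m$ | $L^{(2m+2)/(m+2)}$ | $L^{m/(m+2)}$ |

Two familiar approximations use more memory. A sliding window stores $O(L)$ observations, and a spectral truncation stores $O(L^{1/\gamma})$ coefficients. The optimal dimension $L^{1/(1+\gamma)}$ is of smaller order than both. To leading order, the filters have the entropy of an ellipsoid with semi-axes $|\lambda_1\cdots\lambda_d|$, whereas spectral truncation uses the semi-axes $|\lambda_d|$.

The law also separates HMM from one another, because $N(\varepsilon)$ depends only on the distribution of the observations. For almost every sensor, a model built on an autoregression with coefficient $a$ cannot be reproduced, with any sensor, on one with $0<|a'|<|a|$. Theorem 1 for the second model would contradict Theorem 2 for the first.

## V. CONCLUDING REMARKS

Under (A1) and (A2), and for almost every smooth positive sensor on an interval, we have determined the leading term of the cost of replacing a random latent variable by a deterministic one. It depends only on the spectrum of the hidden chain. The upper and lower bounds meet because both come from inequality (6), which generic sensors nearly attain.

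The results have three limits. They measure the size of the state, and not the number of weights or the difficulty of training. The lower bounds do not certify any individually specified sensor. Finally, we have not treated nonreversible chains, additive Gaussian observation noise, or the feedback transitions of the generative unified model of [16].
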